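# FINITE TERMINATION OF CONTROL IMPROVEMENT IN JUMP-DIFFUSION MARKETS WITH APPLICATIONS TO CONSTANT PORTFOLIO FRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Howard's policy improvement algorithm for utility maximization with one jump-diffusion stock, which has positive volatility and jumps of integrable variation, and ask when it stops after finitely many steps. Suppose that the relative risk aversion is uniformly smooth and lies between positive constants, and that the portfolio constraint does not bind. If the jumps have one sign or are small, then a run whose iterates keep this regularity reaches the optimum within two steps or never. Two steps can be necessary. In the Black-Scholes market the run which starts from the bond terminates only for CRRA-utility. Whatever the signs and sizes of the jumps, the first improvement of the bond is optimal only if it is a constant fraction. We also determine all $C^2$ utility functions for which an interior constant fraction is optimal. With two-sided jumps they need not be CRRA, an example being $\log x+\varepsilon\sin(\theta\log x)$.

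AMS 2020 Classification: 93E20, 60J76, 91G10

## 1. INTRODUCTION

In a Markov decision problem with finitely many states and actions, the algorithm of Howard (1960) finds an optimal policy after finitely many steps. Bäuerle and Rieder (2012) formulated the algorithm for jump-diffusions and noticed that it can terminate there too. In a Black-Scholes market with CRRA-utility, one improvement of the pure bond strategy is already optimal (their Remark 4.2). Here we ask when else the algorithm terminates in their market, and how many steps it can then take.

We study this for *regular* utility functions. Their relative risk aversion lies between positive constants and has bounded derivatives in log-wealth, and the portfolio constraint does not bind. Suppose that the jumps have one sign or are small, and that the iterates are regular too, which is automatic on short horizons. Then the optimum is reached within two steps or never (Theorem 3.1). The number two is sharp, and under an integral condition it drops to one.

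The first improvement of the bond is the myopic strategy. Without restricting the signs or sizes of the jumps, we show for regular utility functions that it is optimal for some horizon only if it is constant (Theorem 4.4). This leads back to Theorem 4.3 of Bäuerle and Rieder (2012). It states that only CRRA-utility functions have a constant positive optimal fraction, provided that the jumps are upward and small compared with the excess return. We solve this problem for jumps of all signs and sizes, all interior fractions and all $C^2$ utility functions (Theorem 4.1). Their conclusion holds whenever the jumps have one sign, but it fails on an open set of markets with two-sided jumps. Theorem 4.5 combines these results.

Work on the algorithm in general state spaces has concentrated on convergence and its speed, see Puterman and Brumelle (1979), Jacka and Mijatović (2017), Kerimkulov et al. (2020) and, for controlled volatility, Miao (2026). We know of no characterization of finite termination. That CRRA-investors hold constant fractions in Lévy markets is shown in Kallsen (2000) and Nutz (2012). The converse results of Mossin (1968) and Baucells and Sarin (2019) demand myopia for all return distributions, whereas our market is fixed. Without jumps, Theorem 4.4 follows from Black's equation for the risk tolerance, see He and Huang (1994) and Källblad and Zariphopoulou (2017). We use their reduction to the heat equation in the Black-Scholes case. Log-periodic solutions also cause non-uniqueness in the binomial inverse problem of Angoshtari et al. (2020), where the value and not the strategy is prescribed.

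The next section contains the model and two lemmas. Section 3 treats termination from a general initial strategy. In Section 4 we turn to constant fractions and to the bond strategy. Two Liouville theorems are proved in the Appendix.

## 2. THE MODEL

The bond has price $e^{rt}$ and the stock follows
$$dS_t=S_{t-}\Big(\mu\,dt+\sigma\,dW_t+\int z\,\tilde N(dt,dz)\Big).$$
Here $W$ is a Brownian motion and $\tilde N$ is an independent compensated Poisson random measure with Lévy measure $\nu$ on $(-1,\infty)\setminus\{0\}$. Throughout we assume
$$b:=\mu-r>0,\qquad \sigma>0,\qquad \int|z|\,\nu(dz)<\infty .$$
A strategy is a locally bounded predictable process with values in $D=[0,1]$ and gives the fraction of wealth in the stock. If there are no downward jumps, $D=[0,\infty)$ is allowed as well. We multiply the wealth at time $t$ by $e^{r(T-t)}$, where $T$ is the horizon. This changes neither the terminal wealth nor the algorithm, and gives
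$$dX_t=\pi_tX_{t-}\Big(b\,dt+\sigma\,dW_t+\int z\,\tilde N(dt,dz)\Big).$$

A utility function is a strictly increasing, strictly concave $U\in C^2(0,\infty)$. Let $J^\pi(\tau,x)$ be the expected terminal utility from wealth $x$ when the *remaining* time is $\tau\in[0,T]$. It is $-\infty$ if the negative part is not integrable. Let $J:=\sup_\pi J^\pi$. A feedback strategy $\pi(\tau,x)$ is optimal if $J^\pi=J$ everywhere. For $u\in D$ define
$$\begin{aligned}
A^uV&:=buxV_x+\tfrac12\sigma^2u^2x^2V_{xx}+\int\big(V(x+uxz)-V(x)-uxzV_x\big)\nu(dz),\\
B^uw&:=bw+\sigma^2uxw_x+\int z\big(w(x+uxz)-w(x)\big)\nu(dz).
\end{aligned}$$
Then $\partial_uA^uV=xB^uV_x$. For a smooth feedback strategy, direct computation gives
$$(A^\pi V)_x=A^\pi V_x+(x\pi)_x\,B^\pi V_x,\qquad A^\pi(xw)=xA^\pi w+x\pi B^\pi w.\tag{2.1}$$
If $w$ is non-increasing, the integral in $B^uw$ is non-positive. In this case
$$B^uw=0\quad\text{implies}\quad 0\le -xw_x\le \frac{b}{\sigma^2u}\,w.\tag{2.2}$$

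**Control Improvement Algorithm:** Given a feedback strategy $\pi^k$ with value $J^k:=J^{\pi^k}\in C^{1,2}$, let $\pi^{k+1}(\tau,x)$ maximize $u\mapsto A^uJ^k(\tau,x)$ over $D$.

The algorithm *terminates* if some $\pi^N$ is optimal. The bond strategy $\pi^0\equiv0$ has value $U$. Its improvement is the *myopic strategy* $\pi^U(x)$, the maximizer of $A^uU(x)$.

We often use the variable $y=\log x$ and then write $w(y)$ for $w(e^y)$. Put $\ell_u(z):=\log(1+uz)$, $h:=xU'$ and $R_V:=-xV_{xx}/V_x$. Let $\mathcal S$ be the set of smooth functions of $(\tau,y)\in[0,T]\times\mathbb R$ which are bounded together with all their derivatives. We call

- a feedback strategy *regular* if it belongs to $\mathcal S$ and takes values in a compact subset of the interior of $D$;
- $U$ *regular* if $R_U\in\mathcal S$, $\inf R_U>0$ and $\pi^U$ takes values in a compact subset of the interior of $D$;
- a function $V(\tau,x)$ *regular* if $V(0,\cdot)=U$, $(V-U)/h\in\mathcal S$ and $V_x/U'$ and $R_V$ have positive lower bounds;
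- a run $\pi^0,\dots,\pi^N$ *regular* if $\pi^1,\dots,\pi^N$ and $J^0,\dots,J^N$ are regular, and $\pi^0$ is regular or zero.

The condition on $\pi^U$ is automatic if $D=[0,\infty)$ or $b<\sigma^2\inf R_U$. Indeed, $B^uU'/U'$ is at most $b-\sigma^2uR_U$ and tends to $b$ uniformly as $u\to0$.

The letters $c,C$ denote positive constants which may change. We write $f\asymp g$ if $f$ equals $g$ times a factor between two such constants. If $U$ and $V$ are regular and $u$ lies in a compact subset of the interior of $D$, then $z^2/(1+uz)\le C|z|$, and hence
$$-\partial_u^2A^uV=\sigma^2x^2|V_{xx}|+\int x^2z^2|V_{xx}(x+uxz)|\,\nu(dz)\asymp h.\tag{2.3}$$
Under a regular strategy the jumps of $\log X$ are bounded below, and the usual moment estimates give
$$\mathbb E\sup_t\big(X_t/x+(X_t/x)^{-k}\big)\le C_k,\qquad k>0.\tag{2.4}$$

**Lemma 2.1.** *Let $U$ be regular.*

a) *If $\pi$ is regular, then $(J^\pi-U)/h\in\mathcal S$ and $J^\pi_\tau=A^\pi J^\pi$. If $\pi$ is also optimal, then $B^\pi J_x^\pi=0$.*

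b) *Let $\pi^0$ be regular or zero and let $N\in\mathbb N$. On a sufficiently short horizon, $\pi^1,\dots,\pi^N$ are uniquely defined and the run is regular.*

*Proof.* a) The drift and volatility of $Y=\log X$ belong to $\mathcal S$. Its jump coefficient $\ell_\pi(z)$ is dominated by a function which lies in every $L^k(\nu)$, $1\le k<\infty$. Each derivative of $\ell_\pi(z)$ in $(\tau,y)$ is bounded by $C(|z|\wedge1)$. Under these conditions $Y_t$ is smooth in its initial value $y$, and its derivatives have moments of all orders, uniformly in $y$ and in time (Kunita (2019), Chapter 3).

By Dynkin's formula, $J^\pi-U$ is the expected time integral of $(A^\pi U)(X_t)$, where $A^\pi U/h\in\mathcal S$. For some $c\in(0,1)$ we have
$$h(Y_t)/h(y)\le e^{(1-c)(Y_t-y)}+e^{-C(Y_t-y)}.$$
By (2.4) this is bounded in $L^{1/(1-c)}$. So we may differentiate under the expectation, and Hölder's inequality bounds $J^\pi-U$ and its $y$-derivatives by multiples of $h$. The Markov property gives the backward equation, which in turn bounds the $\tau$-derivatives.

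Suppose that $A^uJ^\pi>A^\pi J^\pi$ at a point with $\tau>0$, for an interior $u$. Use $u$ until the state leaves a small neighbourhood of this point, and $\pi$ afterwards. By Dynkin's formula this gives a larger value. Thus an optimal $\pi$ satisfies the first order condition.

b) Let $\pi^k$ be regular or zero. By a), $J^k$ is regular on a short horizon. For $u$ in a compact interior interval, $B^uJ^k_x/J^k_x$ has bounded derivatives in $(\tau,y,u)$, and its $u$-derivative is at most $-c$. At $\tau=0$ it vanishes for $u=\pi^U$. By the implicit function theorem its zero is a regular strategy on a shorter horizon. By strict concavity it is the only maximizer. Now use induction. $\square$

The next lemma is the usual martingale verification argument (cf. Karatzas et al. (1987)).

**Lemma 2.2.** *Let $\pi$ be regular and let $v\in C^{1,2}$ satisfy $|v|\le C(1+x^{-C})$ and*
$$v(0,\cdot)=U',\qquad v_\tau=A^\pi v,\qquad B^\pi v=0 .$$
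*Then $\pi$ is optimal, and $v$ is positive and non-increasing in $x$.*

*Proof.* Let $X$ follow $\pi$ from $x$ and let $X'$ follow any strategy $\pi'$ from $x'$. By (2.4), $Z_t:=v(\tau-t,X_t)$ is a martingale with $Z_\tau=U'(X_\tau)>0$. So $v>0$. The drift of $ZX'$ is $\pi'X'B^\pi v=0$. Hence $ZX'$ is a supermartingale and, by (2.4), $ZX$ is a martingale. Concavity yields
$$J^{\pi'}(\tau,x')\le J^\pi(\tau,x)+\mathbb E[Z_\tau(X'_\tau-X_\tau)]\le J^\pi(\tau,x)+v(\tau,x)(x'-x).$$
For $x'=x$ this is optimality. For $\pi'=\pi$ it says that $v$ is a supergradient of $J^\pi$ at every point, so $v$ is non-increasing. $\square$

## 3. TERMINATION OF THE ALGORITHM

The jumps are *one-sided* if $\nu$ is concentrated on $(0,\infty)$ or on $(-1,0)$. This includes $\nu=0$. They are *small* for a strategy with infimum $u_0$ and supremum $u_1$ if
$$\int z\,\ell_{u_1}(z)\max\big\{1,(1+u_1z)^{-b/(\sigma^2u_0)}\big\}\,\nu(dz)<\sigma^2u_0.\tag{3.1}$$
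We will also use the condition
$$\int_0^\infty\frac{dx}{x\sqrt{xU'(x)}}=\infty.\tag{3.2}$$
It holds whenever $xU'(x)$ is bounded near $0$ or near $\infty$. This is the case if $U$ is bounded above or below, or if $R_U$ is non-decreasing.

**Theorem 3.1.** *Let $U$ be regular and let $\pi^0,\dots,\pi^N$, $N\ge2$, be a regular run with $\pi^N$ optimal. Suppose that the jumps are one-sided or small for $\pi^N$.*

a) *Then $\pi^2=\pi^N$.*

b) *If (3.2) holds, then $\pi^1=\pi^N$.*

*Proof.* Write $\pi^*:=\pi^N$, $v:=J_x$, $\ell:=\ell_{\pi^*}(z)$ and $\rho^k:=J^k_x/v\in\mathcal S$. Since $B^{\pi^*}v=0$, we have for fixed $\tau$
$$B^{\pi^*}(v\rho)=\sigma^2\pi^*v\,G\rho,\qquad G\rho(y):=\rho_y(y)+\int\kappa(y,s)\rho_y(y+s)\,ds,\tag{3.3}$$
where
$$\kappa(y,s):=\frac1{\sigma^2\pi^*}\int|z|\,\frac{v(y+\ell)}{v(y)}\,1\{s\text{ lies strictly between }0\text{ and }\ell\}\,\nu(dz).$$
For $0<s<\ell$ the quotient in this integral is at most $e^{-cs}$. For $z<0$ it is at most $(1+u_1z)^{-b/(\sigma^2u_0)}$, by (2.2). Moreover $|\ell|\le|\ell_{u_1}|$. Thus $\kappa(y,s)\le\bar\kappa(s)$ with $\int(1+|s|)\bar\kappa(s)ds<\infty$, and under (3.1) we can take $\int\bar\kappa<1$. So Proposition 5.1 applies to $G$.

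Let $n\ge1$ and suppose $\pi^{n+1}=\pi^*$. Then
$$J_\tau=A^{\pi^*}J,\qquad J^n_\tau=A^{\pi^n}J^n,\qquad B^{\pi^*}J_x=B^{\pi^*}J^n_x=B^{\pi^n}J^{n-1}_x=0.\tag{3.4}$$
We show that $\pi^n=\pi^*$ if (3.2) holds or $n\ge2$. Both parts then follow by backward induction.

*Step 1.* This step uses only (3.4), regularity and Proposition 5.1. We have $G\rho^n=0$, so $\rho^n$ does not depend on $y$. Hence $J^n=a(\tau)J+d(\tau)$ with $a\asymp1$ and $a(0)=1$. By (3.4) and (2.3),
$$\Phi:=-(a'J+d')=a\,(A^{\pi^*}J-A^{\pi^n}J)\asymp h\,(\pi^n-\pi^*)^2.\tag{3.5}$$
Since $\partial_uA^uJ^{n-1}$ vanishes at $u=\pi^n$, (2.3) and (3.3) also give
$$G\rho^{n-1}\asymp\pi^n-\pi^*.\tag{3.6}$$

Suppose that $a'(\tau)\ne0$. We have $\Phi\ge0$ and $\Phi_x=-a'v$. Integrating over $[x/2,x]$ if $a'<0$ and over $[x,2x]$ if $a'>0$, we find $\Phi\ge ch$ for all $x$. By (3.5) and (3.6), the continuous function $G\rho^{n-1}$ is then bounded away from zero on $\mathbb R$. This contradicts Proposition 5.1 b). Consequently
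$$\rho^n\equiv1,\qquad J^n=J+d(\tau),\qquad(\pi^n-\pi^*)^2\asymp-d'(\tau)/h.\tag{3.7}$$
For fixed $\tau$ the difference $\pi^n-\pi^*$ therefore does not change sign. By (3.6) and Proposition 5.1 b) it is integrable in $y$. Under (3.2) this forces $d'=0$, that is, $\pi^n=\pi^*$.

*Step 2.* Now let $n\ge2$. Being integrable and Lipschitz, $\pi^n-\pi^*$ tends to zero as $|y|\to\infty$. Take any sequence with $|\log x_j|\to\infty$. Replace each strategy by $\pi^k(\tau,x_jx)$, and each of the functions $V=U,J^0,\dots,J^N$ by
$$\big(V(\tau,x_jx)-U(x_j)\big)/h(x_j).$$
This preserves the equations of the run, all regularity bounds and the bound $\bar\kappa$. Along a subsequence everything converges locally uniformly with all derivatives, and the equations pass to the limit by dominated convergence.

In the limit we have $\pi^n=\pi^*$. So the limit satisfies (3.4) with $n-1$ in place of $n$, and by Step 1 the limit of $\rho^{n-1}$ is identically $1$. The sequence was arbitrary. Hence, in the original run, $\rho^{n-1}\to1$ and $\rho_y^{n-1}\to0$ as $|y|\to\infty$. Since $G\rho^{n-1}$ does not change sign, Proposition 5.1 b) gives $G\rho^{n-1}=0$. By (3.6), $\pi^n=\pi^*$. $\square$

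**Example 3.2.** Two steps can be necessary. Let $\nu=0$, $b=\sigma=1$ and $D=[0,\infty)$. Define $U$ by
$$x=e^{2\xi}+e^{\xi/2},\qquad U(x)=2e^{\xi}-e^{-\xi/2},\qquad\xi\in\mathbb R.$$
Then $U'=e^{-\xi}$, $h=e^\xi+e^{-\xi/2}\ge1$ and $|U|\le2h$. The integral in (3.2) is finite. The classical solution of this problem is given by
$$J_x\big(\tau,e^{2\xi+\tau}+e^{\xi/2-\tau/8}\big)=e^{-\xi},\qquad\pi^*=1/R_J\in(1/2,2),$$
and $U$, $J$, $\pi^*$ are regular. For small $T$ the strategy
$$\pi^1:=\pi^*-\tau\,|x^2J_{xx}|^{-1/2}$$
is regular, and $A^{\pi^1}J=J_\tau-\tau^2/2$. Its value is therefore $J-\tau^3/6$. So $\pi^1$ is not optimal, but its improvement is.

It remains to show that $\pi^1$ is itself an improvement. Write $1/\pi^1-1/\pi^*=\tau g$. Then $g>0$ and $gh^{1/2}\in\mathcal S$. Put
$$\rho:=\exp\Big(-\tau\int_0^yg\,dy'\Big),\qquad V:=J-\tau+\int_1^x(\rho-1)J_x\,dx'.$$
As $|U|\le2h$, the function $V$ is regular. We have $R_V=1/\pi^1$, so $\pi^1$ maximizes $A^uV$. The function $\Psi:=A^{\pi^1}V-V_\tau$ satisfies $\Psi/h\in\mathcal S$ and
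$$\Psi(0,y)=1+\int_0^yh(y')\int_0^{y'}g(0,y'')\,dy''\,dy'\ge c\,h(y).$$
Hence, for small $T$, the strategy $\pi^0:=\pi^1+(2\Psi/|x^2V_{xx}|)^{1/2}$ is regular. It satisfies $A^{\pi^0}V=A^{\pi^1}V-\Psi=V_\tau$. By Dynkin's formula $J^{\pi^0}=V$, and the run from $\pi^0$ needs exactly two steps.

## 4. APPLICATIONS

Unless stated otherwise, the jumps may now have any sign and size. We consider two questions:

- For which utility functions is a constant fraction optimal?
- For which utility functions does the algorithm terminate when it starts from the bond?

For $u$ in the interior of $D$ and $\operatorname{Re}q\ge0$ let
$$F(u,q):=x^qB^ux^{-q}=b-\sigma^2uq+\int z\big((1+uz)^{-q}-1\big)\nu(dz).$$
For real $q>0$, $F$ is strictly decreasing in both variables. It falls from $b$ to $-\infty$ as $q$ runs through $[0,\infty)$, so it has exactly one real zero $p=p(u)>0$. This is the risk aversion of the CRRA-investor who chooses $u$. Put
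$$\Theta(u):=\{\theta\in\mathbb R:F(u,p(u)+i\theta)=0\}.$$
This set is symmetric and contains $0$. It is finite, because $F$ is analytic in $q$ and its integral term is bounded on vertical lines. We call $u$ *resonant* if $\Theta(u)\neq\{0\}$.

**Theorem 4.1.** *Let $U$ be any utility function, let the constant $\pi$ be an interior point of $D$, and let $p=p(\pi)$. The following are equivalent:*

(i) *$J^\pi(T,x_0)=J(T,x_0)>-\infty$ for one horizon $T>0$ and one initial wealth $x_0$.*

(ii) *$B^\pi U'=0$, that is, $\pi^U\equiv\pi$.*

(iii) *There are complex constants $c_\theta$ such that*
$$U'(x)=x^{-p}\sum_{\theta\in\Theta(\pi)}c_\theta\,e^{-i\theta\log x}.\tag{4.1}$$

(iv) *$\pi$ is optimal, with finite value, for every horizon and every initial wealth.*

*In particular, $\pi$ is optimal with finite value for some utility function which is not CRRA if and only if $\pi$ is resonant.*

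*Proof.* (i)$\Rightarrow$(ii). Let $0<\tau<T$. Under $\pi$ the wealth at time $T-\tau$ has a strictly positive density. Hence the increasing concave function $J^\pi(\tau,\cdot)$ is finite and continuous.

For an interior $u$, let $K^u(\tau,x)$ be the value of holding the fraction $u$ until the first exit time $\zeta$ of the wealth from $(x/2,2x)$, and the bond afterwards. It is finite and continuous in $x$. We have $K^u\le J^\pi$. Otherwise we could beat $\pi$ by switching at time $T-\tau$ whenever the wealth lies in the open set $\{K^u>J^\pi\}$.

By Dynkin's formula, $K^u=U+\tau A^uU+o(\tau)$ as $\tau\to0$. Under $\pi$ the variable $X_\zeta$ is bounded away from zero, so Jensen's inequality after time $\zeta$ gives
$$J^\pi-K^\pi\le\mathbb E\big[U(X_\zeta e^{b\pi\tau})-U(X_\zeta);\zeta\le\tau\big]\le C\tau\,\mathbb E[X_\zeta;\zeta\le\tau]=o(\tau).$$
Thus $A^uU\le A^\pi U$ for all interior $u$, which is (ii).

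(ii)$\Rightarrow$(iii). Let $P(y):=e^{py}U'(e^y)>0$. By (2.2), $|P'|\le CP$. Also $P(y+s)\le e^{ps}P(y)$ for $s\ge0$. Apply the identity (3.3) with $v=x^{-p}$ and the constant $\pi$. Its kernel is
$$\kappa_0(s)=\frac1{\sigma^2\pi}\int|z|(1+\pi z)^{-p}\,1\{s\text{ lies strictly between }0\text{ and }\ell_\pi(z)\}\,\nu(dz).$$
The support of $\kappa_0$ is bounded below, and $\int e^{ps}\kappa_0(s)ds<\infty$. So the equation $GP=0$ can be integrated:
$$P(y)+\int\kappa_0(s)P(y+s)\,ds=C.$$
Both terms are non-negative, and therefore $P$ is bounded. Inserting $e^{-i\theta y}$ in (3.3) shows that
$$F(\pi,p+i\theta)=-i\theta\sigma^2\pi\big(1+\hat\kappa_0(\theta)\big),\qquad\hat\kappa_0(\theta):=\int e^{-i\theta s}\kappa_0(s)\,ds.\tag{4.2}$$
The function $\hat\kappa_0$ is smooth with bounded derivatives. Hence the distributional Fourier transform of $P$ is supported in the finite set $\Theta(\pi)$. So $P$ is an exponential polynomial with these frequencies. Since it is bounded, its coefficients are constants.

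(iii)$\Rightarrow$(iv). The function $x^{-p-i\theta}$ is an eigenfunction of $A^\pi$, say with eigenvalue $\lambda_\theta$. Apply Lemma 2.2 to $v=\sum c_\theta e^{\lambda_\theta\tau}x^{-p-i\theta}$.

The implication (iv)$\Rightarrow$(i) is trivial. Finally, if $0\ne\theta\in\Theta(\pi)$ and $\varepsilon\neq0$ is small, then $U'=x^{-p}(1+\varepsilon\cos(\theta\log x))$ defines a regular utility function which is not CRRA. $\square$

**Remark 4.2.** With one-sided jumps no fraction is resonant. Indeed, for $\ell=\ell_\pi(z)$,
$$F(\pi,p+i\theta)=-i\theta\sigma^2\pi+\int ze^{-p\ell}(e^{-i\theta\ell}-1)\,\nu(dz).$$
If $z$ has one sign, the real part vanishes only when $e^{i\theta\ell}=1$ $\nu$-a.e., and then $F=-i\theta\sigma^2\pi$. Thus the condition $2\int z\,\nu(dz)<\mu-r$ of Bäuerle and Rieder (2012) can be dropped.

For two-sided jumps, $\pi$ is not resonant if $\int z\ell e^{-p\ell}\nu(dz)\le4\sigma^2\pi$. This follows from the imaginary part, since $\sin t>-t/4$ for $t>0$. As $p\le b/(\sigma^2\pi)$, it covers jumps which are small for $\pi$.

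**Example 4.3.** Let $b=0.1$, $\sigma^2=0.02$ and $\nu=0.5\,\delta_{1/2}+0.4\,\delta_{-2/5}$. With $a=\log(5/4)$ we obtain
$$F(\tfrac12,q)=-0.01\,(q-1)-0.4\sinh\big(a(q-1)\big).$$
Hence $p(\frac12)=1$, and $\Theta(\frac12)$ consists of the solutions of $\theta+40\sin(a\theta)=0$. The left side is positive at $15$ and negative at $17$, and has a root $\theta\approx15.912$ in between. The function
$$U(x)=\log x+\tfrac1{300}\sin(\theta\log x)$$
is a utility function whose relative risk aversion oscillates between about $0.15$ and $1.85$. Nevertheless it is optimal to keep half of the wealth in the stock, for every horizon and every wealth.

The effect survives perturbations of the market. The zeros $1$ and $1+i\theta$ are simple, so they continue to zeros $p(u)$ and $q(u)$ of $F(u,\cdot)$. Implicit differentiation gives $p'(\frac12)\approx-2.0$ and $\operatorname{Re}q'(\frac12)\approx-0.26$. Thus $\operatorname{Re}q(u)-p(u)$ changes sign at $\frac12$. Now $F$ depends continuously, locally uniformly in $(u,q)$, on $b$, $\sigma$ and the finite measure $|z|\nu(dz)$ with the weak topology. By Rouché's theorem and the intermediate value theorem, every nearby market has a resonant fraction near $\frac12$. This includes markets with smooth jump densities.

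We turn to the second question and begin with termination after one step.

**Theorem 4.4.** *Let $U$ be regular and $T>0$. The first improvement $\pi^U$ of the bond strategy is optimal if and only if it is constant, that is, if and only if (4.1) holds for some interior $\pi$.*

*Proof.* By Theorem 4.1 we only have to show that an optimal $\pi:=\pi^U$ is constant. This strategy is regular and independent of time. Write $A=A^\pi$, $B=B^\pi$ and $\ell=\ell_\pi(z)$. By Lemma 2.1 and (2.1), $v:=J_x$ satisfies $Bv=0$ and $v_\tau=Av$ on $[0,T]$.

*Step 1: extension to all horizons.* Consider the Banach space of continuous functions with finite norm $\|w\|:=\sup|w|/U'$. Let $\mathcal N$ be the subspace of $C^1$ solutions of $Bw=0$. This equation reads
$$w_y=-\frac1{\sigma^2\pi}\Big(bw+\int z\big(w(y+\ell)-w(y)\big)\nu(dz)\Big).\tag{4.3}$$
Since $U'(x+\pi xz)\le CU'(x)$, repeated differentiation gives $\|\partial_y^kw\|\le C_k\|w\|$ on $\mathcal N$. Hence $\mathcal N$ is closed and $\|Aw\|\le C\|w\|$ on $\mathcal N$.

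Let $\mathcal E\subset\mathcal N$ be the closed span of $\{v(\tau,\cdot):\tau\le T\}$. As $v/U'\in\mathcal S$, the derivative $v_\tau=Av$ exists in norm and so lies in $\mathcal E$. Thus $A$ is a bounded operator on $\mathcal E$, and $v(\tau,\cdot)=e^{\tau A}U'$. This formula extends $v$ to all $\tau\ge0$, with $Bv=0$. By Lemma 2.2, every $v(\tau,\cdot)$ belongs to the cone $\mathcal K$ of positive non-increasing $C^1$ solutions of $Bw=0$.

*Step 2: an eigenfunction.* By (2.2) and (4.3) we have $|\partial_y^kw|\le C_kw$ and $|Aw|\le Cw$, uniformly for $w\in\mathcal K$. So the elements of $\mathcal K$ which equal $1$ at $x=1$ form a compact set for locally uniform convergence of all derivatives.

Let $g(\tau)$ be the value of $v(\tau,\cdot)$ at $x=1$. Since $|g'|\le Cg$, its Laplace transform has a finite abscissa of convergence $\lambda$. For $\varepsilon,t>0$ put
$$w_{\varepsilon,t}:=\int_0^\infty e^{-\lambda\tau-\varepsilon|\tau-t|}\,v(\tau,\cdot)\,d\tau\in\mathcal K.$$
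Integration by parts gives
$$|Aw_{\varepsilon,t}-\lambda w_{\varepsilon,t}|\le\varepsilon w_{\varepsilon,t}+e^{-\varepsilon t}U'.$$
At $x=1$ we have $e^{\varepsilon t}w_{\varepsilon,t}\ge\int_0^te^{-(\lambda-\varepsilon)\tau}g(\tau)\,d\tau$, which tends to $\infty$ with $t$. Normalize at $x=1$, and let $t\to\infty$ and then $\varepsilon\to0$ along subsequences. We obtain $w\in\mathcal K$ with $Aw=\lambda w$.

There is an $n$ such that $w(y+n)\le(1-\frac1n)w(y-n)$ for all $y$. Otherwise suitable translates $w(y_n+\cdot)/w(y_n)$ would tend to $1$ locally uniformly, with derivatives tending to $0$. Then $(Bw/w)(y_n)\to b$, contradicting $Bw=0$. Consequently, for some $\alpha>0$,
$$w(y+s)\le Ce^{-\alpha s}w(y),\qquad s\ge0.\tag{4.4}$$

*Step 3: the eigenfunction is a power.* Let $V_x=w$ and $H:=xw$. By (2.1), $AH=\lambda H$ and $AV=\lambda V+d$ for a constant $d$. The Doob transform $\mathcal Gf:=A(Hf)/H-\lambda f$ has the form
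$$\mathcal Gf=\tfrac12\sigma^2\pi^2f_{yy}+\beta f_y+\int\big(f(y+\ell)-f(y)\big)\frac{H(y+\ell)}{H(y)}\,\nu(dz)$$
with $\beta$ bounded. The equation $Aw=\lambda w$ says that $\mathcal Ge^{-y}=0$. By (2.2) and (4.4), $e^{\alpha\ell}H(y+\ell)/H(y)\le C(1+|z|)$. So Proposition 5.2 applies to $\mathcal G$.

The function $f:=AV/H=(\lambda V+d)/H$ is bounded, and so is $f_y=\lambda-fH_y/H$. It satisfies $\mathcal Gf=0$, hence it is a constant $f_0$. The concave function $u\mapsto A^uV$ vanishes at $0$, has positive slope there and is maximal at $\pi$. Therefore $f_0>0$. Now $H_y/H=\lambda/f_0$, so $w=x^{-p}$ with $p\ge0$. Finally, $Bw=0$ means $F(\pi(x),p)=0$ for all $x$. This forces $p>0$ and determines $\pi(x)$ uniquely. $\square$

In the next theorem no regularity of the run is assumed.

**Theorem 4.5.** *Let $U$ be regular and suppose that one of the following holds:*

a) *$\nu=0$.*

b) *(3.2) holds, and the jumps are one-sided or small for $\pi^U$.*

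c) *$\sup|R_U-p(\pi)|\le\varepsilon$, where $\pi$ is a non-resonant interior fraction with $p(\pi)\ne1$, and $\varepsilon>0$ is small enough in terms of $\pi$ and the market.*

*Then the algorithm started from the bond terminates if and only if $U$ is a CRRA-utility function.*

*Proof.* For CRRA-utility one step suffices, by Theorem 4.4. Conversely, let $\pi^N$ be optimal. It remains so when we shorten the horizon. By Lemma 2.1 we may therefore assume that the run is regular, and that $\pi^N$ and $R_J$ are uniformly as close to $\pi^U$ and $R_U$ as we wish. We claim that $\pi^1$ is optimal, and may suppose $N\ge2$.

*Case b).* The strict inequality (3.1) persists under small changes of $u_0$ and $u_1$. So the claim follows from Theorem 3.1 b).

*Case c).* We have
$$F(u,\sup R_J)\le B^uJ_x/J_x\le F(u,\inf R_J),$$
so $\pi^N$ is uniformly close to $\pi$. By dominated convergence, $\int\sup_y|\kappa(y,s)-\kappa_0(s)|\,ds$ is small. By (4.2), alternative (iii) of Proposition 5.1 holds. The proof of Theorem 3.1 uses the assumption on the jumps only through that proposition. Since $xU'$ is monotone, (3.2) holds and the claim follows.

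*Case a).* In view of case b) we may assume that (3.2) fails. As $\log h$ is Lipschitz, $h\to\infty$ for $|y|\to\infty$. After a linear time change we have $b=\sigma$. By Theorem 3.1, $\pi^2$ is optimal. So by (3.5) and (3.7) with $n=1$, the quantity $x^2|J_{xx}|(\pi^*-\pi^1)^2$ does not depend on $x$. For the risk tolerance $Q:=-J_x/J_{xx}$ this means
$$Q(0,x)=Q(\tau,x)-\beta(\tau)|J_{xx}|^{-1/2},\tag{4.5}$$
where $\beta$ is smooth and $\beta(0)=0$.

Define $I(\tau,\xi)$ by $J_x(\tau,I)=e^{-\xi}$ and write $I_\xi=e^\xi\eta^2$ with $\eta>0$. Then $Q=I_\xi$ and $\eta^2\asymp h$ at $x=I$. The equation $J_\tau=\frac12QJ_x$ gives
$$I_\tau=\tfrac12(I_{\xi\xi}-I_\xi)=e^\xi\eta\eta_\xi,\qquad(\eta^2)_\tau=\tfrac12(\eta^2)_{\xi\xi}+\tfrac12(\eta^2)_\xi.\tag{4.6}$$
By (4.5), $M:=e^\xi(\eta^2-\beta\eta)$ is a function of $I$ alone. Hence $I_\xi M_\tau=I_\tau M_\xi$, that is,
$$\eta\big((2\eta-\beta)\eta_\tau-\beta'\eta\big)=\eta_\xi\big(\eta^2-\beta\eta+(2\eta-\beta)\eta_\xi\big).$$
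Eliminating $\eta_\tau$ with (4.6), we obtain
$$\big(\eta-\tfrac\beta2\big)(\log\eta)_{\xi\xi}+\tfrac\beta2(\log\eta)_\xi=\beta'.\tag{4.7}$$

At $\tau=0$ this is the autonomous equation $(\log\eta)_{\xi\xi}=\beta'(0)/\eta$. The function $\eta(0,\cdot)$ tends to infinity at both ends, so it has a minimum at some $\xi_0$. By uniqueness it is even about $\xi_0$. Now $\eta^2$ grows at most exponentially and solves the heat equation in (4.6). Therefore $\eta(\tau,\cdot)$ is even about $\xi_0-\tau/2$. The odd part of (4.7) is then $\beta\,(\log\eta)_\xi=0$. As $\eta(\tau,\cdot)$ is not constant, $\beta\equiv0$. This proves the claim.

By Theorem 4.4, $\pi^U$ is constant. It is not resonant. In cases a) and b) this is Remark 4.2. In case c) it holds because $\pi^U$ is close to $\pi$, $\inf|1+\hat\kappa_0|>0$, and $\kappa_0\in L^1$ depends continuously on the fraction. By Theorem 4.1, $U$ is CRRA. $\square$

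**Remark 4.6.** By Theorem 4.1, the conclusion in case c) is false for every resonant $\pi$. Two questions remain open. We do not know whether Theorem 3.1 holds for all two-sided jumps. Nor do we know whether the run from the bond can need exactly two steps when $\nu\neq0$ and (3.2) fails.

## 5. APPENDIX

The proofs below use hitting probabilities and barriers, as is customary for positive harmonic functions (see Pinsky (1995) for diffusions).

**Proposition 5.1.** *Let $G\rho(y)=\rho'(y)+\int\kappa(y,s)\rho'(y+s)ds$, where $0\le\kappa(y,s)\le\bar\kappa(s)$ and $\int(1+|s|)\bar\kappa(s)ds<\infty$. Assume one of the following:*

(i) *$\kappa(y,s)=k(y,(s,\infty))1_{\{s>0\}}$ for a kernel $k$ of bounded mass on $(0,\infty)$, or $\kappa(-y,-s)$ has this form.*

(ii) *$\int\bar\kappa<1$.*

(iii) *$\int\sup_y|\kappa(y,s)-\kappa_0(s)|ds$ is sufficiently small in terms of $\kappa_0$, where $0\le\kappa_0\in L^1$ and $1+\hat\kappa_0$ has no real zero.*

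*Let $\rho\in C^1(\mathbb R)$ be bounded with bounded derivative.*

a) *If $G\rho=0$, then $\rho$ is constant.*

b) *If $G\rho$ does not change sign, then it is integrable. If in addition $\rho\to1$ and $\rho'\to0$ as $|y|\to\infty$, then $G\rho=0$.*

*Proof.* Let $\Lambda:=\int\bar\kappa$. In each case we prove a) and find a function $m\asymp1$ with
$$m(t)+\int m(y)\kappa(y,t-y)\,dy=1\quad\text{for a.e. }t.\tag{5.1}$$

In case (i) it suffices, by reflection, to treat the first form. Then $G$ generates the process which moves to the right with unit speed and jumps according to $k$. Start it at $a$ and let $m_a(t)$ be the probability that it visits $t>a$. This is also its expected occupation density. Almost surely the process either visits $t$ or jumps over it, so
$$m_a(t)+\int_a^tm_a(y)\kappa(y,t-y)\,dy=1.$$
On every path the accumulated intensity of a jump over $t$ is at most $\Lambda$. Its exponential, multiplied by the indicator that no such jump has occurred yet, is a bounded martingale. Hence $e^{-\Lambda}\le m_a\le1$. A weak\* limit as $a\to-\infty$ solves (5.1).

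Now let $G\rho=0$. For both $w=\rho-\inf\rho$ and $w=\sup\rho-\rho$, optional stopping gives $w(a)\ge e^{-\Lambda}w(t)$ whenever $a<t$. Take one point where $\rho$ is within $\varepsilon$ of its supremum and one where it is within $\varepsilon$ of its infimum. Whichever lies further left, we get $\varepsilon\ge e^{-\Lambda}(\sup\rho-\inf\rho-\varepsilon)$. So $\rho$ is constant.

In case (ii), $G\rho=0$ implies $\|\rho'\|_\infty\le\Lambda\|\rho'\|_\infty$, which gives a). The contraction principle on $\{0\le m\le1\}$ yields a solution of (5.1), and it satisfies $m\ge1-\Lambda$.

In case (iii), Wiener's lemma states that $\delta_0+\kappa_0$ has a convolution inverse of the form $\delta_0+\kappa_1$ with $\kappa_1\in L^1$. So for $\kappa=\kappa_0$, both the operator $\rho'\mapsto G\rho$ and the operator in (5.1) are invertible on $L^\infty$. This persists under small perturbations. Thus a) holds, and $m$ is uniformly close to $1/(1+\int\kappa_0)$.

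For b), (5.1) and Fubini's theorem give
$$\int_{-L}^Lm\,G\rho\,dy=\rho(L)-\rho(-L)+\iint m(y)\kappa(y,s)\rho'(y+s)\big(1_{\{|y|\le L\}}-1_{\{|y+s|\le L\}}\big)dy\,ds.$$
For fixed $s$ the indicators differ on a set of measure at most $2|s|$, and there $y+s$ is within $|s|$ of $\pm L$. So the right side is bounded in $L$. Under the additional assumption it tends to zero by dominated convergence. Both assertions follow. $\square$

**Proposition 5.2.** *Let*
$$\mathcal Gf=af''+\beta f'+\int\big(f(y+s)-f(y)\big)\,n(y,ds),$$
*where $a$ and $\beta$ are bounded, $a\ge a_0>0$, and the measures $n(y,\cdot)$ are concentrated on $[-C,\infty)$ with $\sup_y\int_{s\le1}|s|\,n(y,ds)<\infty$. Suppose that for some $\alpha>0$*
$$\omega(t):=\sup_y\int_{s>t}e^{\alpha s}\,n(y,ds)$$
*is finite for $t>0$ and tends to $0$ as $t\to\infty$. If $\mathcal Ge^{-y}=0$, then every bounded Lipschitz solution $f\in C^2$ of $\mathcal Gf=0$ is constant.*

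*Proof.* Otherwise we may assume $\inf f=0$ and $\sup f=1$. We claim that there is $c>0$ such that $f(y_0)\ge\frac34$ implies $f\ge c$ on $(-\infty,y_0]$. The same then holds for $1-f$. Taking one point where $f$ is close to $1$ and one where it is close to $0$ gives a contradiction.

The hypotheses are invariant under translation, so let $y_0=0$. Then $f\ge\frac12$ on $[0,\delta]$, where $\delta\in(0,1)$ depends only on the Lipschitz constant. Put
$$\phi_1:=(1+e^{\alpha y})1_{\{y\le\delta\}},\qquad\phi_2:=e^{ky}1_{\{y\le\delta\}}.$$
The function $t\mapsto e^{\alpha t}+\alpha e^{(1+\alpha)y}e^{-t}$ has its minimum at $t=y$. Together with $\mathcal Ge^{-y}=0$ this gives $\mathcal Ge^{\alpha y}\ge a_0\alpha(1+\alpha)e^{\alpha y}$. Allowing for the jumps beyond $\delta$, and using $e^{ks}-1\ge ks$ for the downward jumps, we obtain for $y<0$
$$\mathcal G\phi_1\ge\big(a_0\alpha(1+\alpha)-2\omega(\delta-y)\big)e^{\alpha y},\qquad\mathcal G\phi_2\ge\big(a_0k^2-Ck-\omega(\delta)\big)e^{ky}.$$
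Choose $k$ so that the second bound is positive. The first is positive outside a bounded interval and bounded on it. Hence $\phi:=\phi_1+M\phi_2$ satisfies $\mathcal G\phi>0$ on $(-\infty,0)$ for large $M$.

Let $c:=1/(2\phi(\delta))$ and $\varepsilon>0$. The function $\psi:=f-c\phi+\varepsilon e^{-y}$ is positive on $[0,\infty)$ and tends to $+\infty$ as $y\to-\infty$. If it were negative somewhere, it would have a global minimum at some $y<0$. There we would have $0\le\mathcal G\psi=-c\,\mathcal G\phi<0$. So $\psi\ge0$. Letting $\varepsilon\to0$ gives $f\ge c\phi\ge c$ on $(-\infty,0]$. $\square$
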